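\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{A Short Proof of the Mutual Information Formula\\ for the Matrix Tensor Product}
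\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of an $n\times d$ random matrix from a noisy observation of its Kronecker square with an arbitrary coupling matrix. For independent bounded rows, Reeves showed that the mutual information is given by a single-letter formula up to an error of order $d^4n^{-1/5}$. We give a short, self-contained proof of this theorem. The proof also improves the error to order $d^{7/2}n^{-1/4}$, so that the formula holds for $d=o(n^{1/14})$.

The argument uses two tangent planes of the mutual information, as in recent work of Camilli, Contucci and Mingione on multispecies models. The new ingredient is a one-step proof that the overlap matrix concentrates, based on an identity for the ratio of two posterior densities. No interpolation path, fixed-point theorem, stochastic calculus, viscosity solution or random perturbation is needed.
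\end{abstract}

\tableofcontents

\section{Introduction}

Many models in high-dimensional statistics ask for the recovery of $n$ low-dimensional vectors from noisy measurements of their pairwise interactions. Examples include sparse principal component analysis, clustering and community detection. When all distributions are known, the limits of estimation are governed by the mutual information, and the goal of the theory is to express this quantity through an optimization problem whose dimension does not grow with $n$.

Reeves~\cite{reeves} obtained such an expression for an arbitrary bilinear interaction, together with a bound on the error at finite $n$ and $d$. Two features make this case difficult. The interaction is described by a quadratic form that need not be convex, and the overlap is a matrix that need not be symmetric. The purpose of this paper is to show that both can be handled by elementary arguments.

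\subsection{The matrix tensor product model}

Let $\bX=(X_1,\dots,X_n)^\top$ be an $n\times d$ random matrix and let $\bZ$ be side information that is jointly distributed with $\bX$.

\begin{definition}
For $(R,S)\in\psd^d\times\psd^{d^2}$, the observations are the pair
\begin{align}
\bY_{R,S}=\Big(\bX R^{1/2}+\bW,\ \ \tfrac{1}{\sqrt n}\bX^{\otimes2}S^{1/2}+\bW'\Big), \label{eq:model}
\end{align}
where the entries of $\bW$ and $\bW'$ are independent standard Gaussian variables, independent of $(\bX,\bZ)$.
\end{definition}

The first component is the linear model and the second is the matrix tensor product model. Suitable choices of $S$ give the spiked Wigner, spiked Wishart and multiview models; see~\cite{reeves}.

\subsection{Overview of contributions}

We prove the main theorem of~\cite{reeves} (Theorem~1 there) under the same hypotheses and with a smaller error (Theorem~\ref{thm:main}). The mutual information is concave in $(R,S)$, so it lies below each of its tangent planes. A plane based at the linear model gives the upper bound, and a plane based near the tensor model gives the lower bound. In each case the error is controlled by the variance of the overlap at the base point. For the linear model this variance is at most $1/n$, by independence.

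What remains is to find one point near the tensor model at which the overlap concentrates (Theorem~\ref{thm:overlap}). This takes two steps:
\begin{itemize}
\item \textbf{A deterministic perturbation.} We add a linear observation $\bX M+\bW$, where $M$ minimizes the mutual information plus a quadratic penalty. Minimality bounds from below the change in mutual information when $M$ is moved.
\item \textbf{A comparison of two posteriors.} The ratio of the posterior densities before and after the move has mean one, and its logarithm contains the overlap as an explicit linear term. This bounds the same change from above.
\end{itemize}
Moving one entry of $M$ in both directions then controls one entry of the overlap, up to multiplication by $M$. The only outside tools are the Efron--Stein inequality and the standard gradient and concavity properties of the Gaussian channel. A proof of the latter is included.

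\subsection{Related work}

Formulas for spiked matrix models were predicted by the replica method~\cite{lesieur} and proved in~\cite{dia,lelarge,miolane}, among other works. The proof for the general model in~\cite{reeves} extends the adaptive interpolation method of Barbier and Macris~\cite{adaptive}. It uses two families of matrix differential equations, a comparison lemma for their solutions, and a monotone selection of Brouwer fixed points. Overlap concentration is obtained there from It\^o calculus and an average over $d^2+1$ perturbation parameters. That route passes through a bound for dependent rows~\cite[Theorem~5]{reeves}, which we neither use nor reprove.

A second approach, through Hamilton--Jacobi equations, was introduced by Mourrat~\cite{mourrat1,mourrat2} and applied to this model by Chen and Xia~\cite{chenxia}. Chen, Mourrat and Xia~\cite{cmx} recognized the role of joint concavity and identified the limit, with $d$ fixed, for tensors of every order. Their proof uses viscosity solutions on the positive semidefinite cone and a selection principle for convex solutions.

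The closest work is that of Camilli, Contucci and Mingione~\cite[Appendix~B]{ccm}. For Bayes-optimal multispecies models with scalar reference channels, they derive the variational formula from two tangent inequalities and concentration at a single endpoint. Section~\ref{sec:proof_main} is a matrix-valued, non-asymptotic version of their scheme, and the idea of using two tangents is theirs.

In that scheme the substantial step is overlap concentration, and this is the step we simplify. The known estimates for overlap matrices~\cite{barbier,mourrat2,reeves} treat fluctuations within the posterior separately from fluctuations of the posterior, and control the former through second derivatives of the free energy; see also~\cite{chenissa}. The argument in Section~\ref{sec:proof_overlap} covers both kinds at once, together with the antisymmetric part of the overlap. To our knowledge it is new, although it builds on two familiar ideas. Deducing overlap concentration from free energy concentration, by varying a weak Gaussian observation, is standard~\cite{adaptive,barbier}. Working at a point where a quadratic touches the free energy is borrowed from the viscosity approach~\cite{mourrat1,book}.

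\subsection{Notation}

The cone of $d\times d$ positive semidefinite matrices is $\psd^d$, and $\preceq$ is the Loewner order. We write $\langle A,B\rangle=\tr(A^\top B)$ and $A^{\otimes2}=A\otimes A$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a real random variable $\xi$, we set $\xi_+=\max(\xi,0)$ and $\|\xi\|_{L^2}=(\E[\xi^2])^{1/2}$. Since $x^2\le e^x$ for $x\ge0$,
\begin{align}
\E[e^{\xi}]=1\quad\implies\quad\|\xi_+\|_{L^2}\le1. \label{eq:exp}
\end{align}

\section{Statement of main results}

Throughout, $\bZ=(Z_1,\dots,Z_n)$, the pairs $(X_i,Z_i)$ are independent, and the rows $X_i$ are bounded. The pairs need not be identically distributed. Put
\[
\bG\coloneqq\tfrac1n\bX^\top\bX,\qquad \Sigma\coloneqq\E[\bG],\qquad \cQ\coloneqq\{Q\in\psd^d: Q\preceq\Sigma\}.
\]

\subsection{Mutual information}

Let $\cI_n(R,S)\coloneqq\frac1nI(\bX;\bY_{R,S}\mid\bZ)$ and $\cI_n(R)\coloneqq\cI_n(R,0)$. The latter is an average of mutual informations of $d$-dimensional channels.

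\begin{definition}[\cite{reeves}]
The approximation formula is
\begin{align}
\hat\cI_n(R,S)\coloneqq\min_{Q\in\cQ}\ \sup_{A\in\psd^d}\Big\{\cI_n(R+A)+\tfrac12\big\langle S,\E[\bG^{\otimes2}]-Q^{\otimes2}\big\rangle-\tfrac12\langle A,\Sigma-Q\rangle\Big\}. \label{eq:formula}
\end{align}
\end{definition}

The following theorem is proved in Section~\ref{sec:proof_main}.

\begin{theorem}\label{thm:main}
Assume that $\|X_i\|\le\sqrt d\,\rho$ almost surely for every $i$, where $\rho>0$. Then, for all $(R,S)\in\psd^d\times\psd^{d^2}$,
\begin{align}
-\frac{100\,d^{3/2}\big(1+d^2\rho^4\|S\|\big)}{n^{1/4}}\ \le\ \cI_n(R,S)-\hat\cI_n(R,S)\ \le\ \frac{d^3\rho^4\|S\|}{2n}. \label{eq:main}
\end{align}
\end{theorem}

In particular,
\[
|\cI_n(R,S)-\hat\cI_n(R,S)|\le\frac{100\,(d^2+d^4\rho^4\|S\|)}{n^{1/5}},
\]
which is \cite[Theorem~1]{reeves} with an explicit constant. When $\rho$ and $\|S\|$ are bounded, the range in which the error vanishes grows from $d=o(n^{1/20})$ to $d=o(n^{1/14})$.

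\subsection{Overlap concentration}

Given $(\bY_{R,S},\bZ)$, draw $\bX'$ from the posterior distribution of $\bX$, conditionally independently of $\bX$. The overlap, its mean and its variance are
\[
\bO_{R,S}\coloneqq\tfrac1n\bX^\top\bX',\qquad Q_{R,S}\coloneqq\E[\bO_{R,S}],\qquad \Delta(R,S)\coloneqq\E\big[\|\bO_{R,S}-Q_{R,S}\|_F^2\big].
\]
If $\hat\bX$ denotes the posterior mean, then $Q_{R,S}=\frac1n\E[\hat\bX^\top\hat\bX]$. Hence $Q_{R,S}\in\cQ$.

The next theorem is proved in Section~\ref{sec:proof_overlap}.

\begin{theorem}\label{thm:overlap}
Assume that $\|X_i\|\le1$ almost surely for every $i$. For each $S\in\psd^{d^2}$ and $0<\beta\le1+\|S\|$, there is a matrix $R\in\psd^d$ with $\|R\|\le\beta$ such that
\[
\Delta(R,S)\le\frac{10^4\,d^2(1+\|S\|)}{\beta\sqrt n}.
\]
\end{theorem}

\section{Properties of mutual information}

We use the following standard facts about the linear Gaussian channel~\cite{guo,palomar,payaro,rpd}. Appendix~\ref{app:gauss} recalls the proof.

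\begin{lemma}\label{lem:gauss}
Let $V$ be a bounded random vector in $\reals^k$ and let $Y=HV+W$, where $H$ is a deterministic matrix and $W$ is a standard Gaussian vector independent of $(V,\bZ)$. Then $I(V;Y\mid\bZ)$ depends on $H$ only through $\Gamma=H^\top H$. As a function of $\Gamma$, it is concave and continuously differentiable on $\psd^k$, boundary included, with gradient $\frac12\E[\cov(V\mid Y,\bZ)]$.
\end{lemma}

Let $V$ list the rows of $\bX$ and of $\bX^{\otimes2}$, and take $\Gamma=\diag(I_n\otimes R,\ \frac1nI_{n^2}\otimes S)$. The expected posterior covariance equals $\E[VV^\top-V(V')^\top]$, where $V'$ is formed from $\bX'$. Therefore $\cI_n$ is jointly concave in $(R,S)$, with
\begin{align}
\nabla_R\cI_n(R,S)=\tfrac12(\Sigma-Q_{R,S}),\qquad \nabla_S\cI_n(R,S)=\tfrac12\E\big[\bG^{\otimes2}-\bO_{R,S}^{\otimes2}\big]. \label{eq:gradient}
\end{align}
The tangent plane at $(R,S)$ thus gives, for every $(R',S')\in\psd^d\times\psd^{d^2}$,
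\begin{align}
\cI_n(R',S')\le\cI_n(R,S)+\tfrac12\langle R'-R,\Sigma-Q_{R,S}\rangle+\tfrac12\big\langle S'-S,\E[\bG^{\otimes2}-\bO_{R,S}^{\otimes2}]\big\rangle. \label{eq:tangent}
\end{align}
Taking the plane at $(0,S)$ and using $Q_{0,S}\succeq0$, we get in particular
\begin{align}
\cI_n(R,S)\le\cI_n(0,S)+\tfrac12\langle R,\Sigma\rangle. \label{eq:lipschitz}
\end{align}

For a $d^2\times d^2$ matrix $T$ and a $d\times d$ matrix $N$, the Cauchy--Schwarz inequality gives $|\langle T,N^{\otimes2}\rangle|\le\|T\|_F\|N\|_F^2\le d\,\|T\|\,\|N\|_F^2$. Applying this with $N=\bO_{R,S}-Q_{R,S}$ and taking expectations yields
\begin{align}
\big|\big\langle T,\E[\bO_{R,S}^{\otimes2}]-Q_{R,S}^{\otimes2}\big\rangle\big|\le d\,\|T\|\,\Delta(R,S). \label{eq:remainder}
\end{align}

\begin{remark}
The corresponding step in~\cite{reeves} is written without the factor $d$. The matrix inequality does require it, as $T=I_{d^2}$ and $N=I_d$ show. The factor is accounted for in Theorem~\ref{thm:main}.
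\end{remark}

\section{Tangent planes: Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

We may assume that $R=0$. To see this, append to each $Z_i$ the $i$-th row of a linear observation with matrix $R$. The pairs $(X_i,Z_i)$ remain independent. By the chain rule and the first assertion of Lemma~\ref{lem:gauss}, the new mutual information function is $(A,S)\mapsto\cI_n(R+A,S)-\cI_n(R)$. Thus $\cI_n$ and $\hat\cI_n$ are shifted by the same constant.

We may also assume that $\|X_i\|\le1$, by replacing $\bX$ with $\bX/(\sqrt d\,\rho)$ and $S$ with $d^2\rho^4S$. This leaves the observations unchanged and only rescales the variables $Q$ and $A$ in~\eqref{eq:formula}. Now $\tr\Sigma\le1$. Writing
\[
\Psi(Q,A)\coloneqq\cI_n(A)+\tfrac12\big\langle S,\E[\bG^{\otimes2}]-Q^{\otimes2}\big\rangle-\tfrac12\langle A,\Sigma-Q\rangle,\qquad \beta\coloneqq\frac{100\,d^{3/2}(1+\|S\|)}{n^{1/4}},
\]
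we have $\hat\cI_n(0,S)=\min_Q\sup_A\Psi(Q,A)$, and the claim becomes
\[
-\beta\le\cI_n(0,S)-\hat\cI_n(0,S)\le\frac{d\,\|S\|}{2n}.
\]

\subsection{Upper bound}

In the linear model the posterior is a product over the rows. So $\bO_{A,0}=\frac1n\sum_iX_i(X_i')^\top$ is an average of independent matrices of Frobenius norm at most one, and $\Delta(A,0)\le1/n$. Evaluating the tangent plane at $(A,0)$ at the point $(0,S)$, and using~\eqref{eq:remainder}, we obtain
\begin{align}
\cI_n(0,S)\le\Psi(Q_{A,0},A)+\frac{d\,\|S\|}{2n}\qquad\text{for all }A\in\psd^d. \label{eq:upper}
\end{align}

Fix any $Q\in\cQ$ with $\sup_A\Psi(Q,A)<\infty$, and let $\epsilon>0$. The function $A\mapsto\Psi(Q,A)-\frac\epsilon2\tr A$ attains its maximum over $\psd^d$ at some $A$. By~\eqref{eq:gradient}, its gradient there is $\frac12(Q-P-\epsilon I_d)$, where $P=Q_{A,0}$. Every positive semidefinite direction is feasible, and so is the direction $-A$. Hence
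\[
Q\preceq P+\epsilon I_d\qquad\text{and}\qquad\langle A,Q-P\rangle\ge0.
\]
The first relation implies $Q^{\otimes2}\preceq(P+\epsilon I_d)^{\otimes2}\preceq P^{\otimes2}+(2\epsilon+\epsilon^2)I_{d^2}$, because $Q\succeq 0$ and $0\preceq P\preceq I_d$. Therefore
\[
\Psi(P,A)-\Psi(Q,A)=\tfrac12\langle S,Q^{\otimes2}-P^{\otimes2}\rangle-\tfrac12\langle A,Q-P\rangle\le\tfrac12(2\epsilon+\epsilon^2)\tr S.
\]
Insert this in~\eqref{eq:upper}, bound $\Psi(Q,A)$ by its supremum over $A$, and let $\epsilon\to0$. Minimizing over $Q$ gives the upper bound.

\subsection{Lower bound}

Suppose first that $\beta>1+\|S\|$. By~\eqref{eq:lipschitz} we have $\cI_n(A)\le\frac12\langle A,\Sigma\rangle$, and so $\Psi(0,A)\le\frac12\langle S,\E[\bG^{\otimes2}]\rangle\le\frac12\|S\|$ for all $A$. Thus $\hat\cI_n(0,S)\le\beta$, which suffices because $\cI_n\ge0$.

Otherwise, let $R$ be the matrix given by Theorem~\ref{thm:overlap}. The choice of $\beta$ ensures that $d\,\|S\|\,\Delta(R,S)\le\beta$. Evaluate the tangent plane at $(R,S)$ at the point $(A,0)$, and then use~\eqref{eq:remainder} and~\eqref{eq:lipschitz}. For every $A\in\psd^d$, this gives
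\begin{align*}
\Psi(Q_{R,S},A)&\le\cI_n(R,S)-\tfrac12\langle R,\Sigma-Q_{R,S}\rangle+\tfrac12d\,\|S\|\,\Delta(R,S)\\
&\le\cI_n(0,S)+\tfrac12\langle R,\Sigma\rangle+\tfrac12\beta\\
&\le\cI_n(0,S)+\beta.
\end{align*}
Since $Q_{R,S}$ belongs to $\cQ$ and does not depend on $A$, it follows that $\hat\cI_n(0,S)\le\cI_n(0,S)+\beta$. \qed

\section{Overlap concentration: Proof of Theorem~\ref{thm:overlap}}\label{sec:proof_overlap}

Fix $S$. We replace $R^{1/2}$ in~\eqref{eq:model} by an arbitrary matrix $M\in\reals^{d\times d}$, not necessarily symmetric, and use the same $(\bX,\bZ,\bW,\bW')$ for every $M$. Let $\phi_M(\bx)$ be the vector of all entries of $\bx M$ and $n^{-1/2}\bx^{\otimes2}S^{1/2}$, and let $\overline W$ list the entries of $(\bW,\bW')$ in the same order. The observation is then $\phi_M(\bX)+\overline W$. Define the Hamiltonian and the free energy by
\begin{align*}
\cH_M(\bx)&\coloneqq\tfrac12\big\|\overline W+\phi_M(\bX)-\phi_M(\bx)\big\|^2-\tfrac12\|\overline W\|^2,\\
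F(M)&\coloneqq-\log\int e^{-\cH_M(\bx)}\,\dd P_{\bX\mid\bZ}(\bx).
\end{align*}
By Bayes' rule, the posterior has density $p_M=e^{F(M)-\cH_M}$ with respect to $P_{\bX\mid\bZ}$. Since $\cH_M(\bX)=0$, the variable $F(M)=\log p_M(\bX)$ is the information density. By Lemma~\ref{lem:gauss},
\[
J(M)\coloneqq\tfrac1n\E[F(M)]=\cI_n(MM^\top,S).
\]

\subsection{Choice of the perturbation}

Let $M$ minimize $J(M)+\frac12\|M-\sqrt\beta\,I_d\|_F^2$ over $\reals^{d\times d}$. A minimizer exists because $J$ is continuous and nonnegative. Set $R=MM^\top$ and $K=\Sigma-Q_{R,S}$, so that $0\preceq K\preceq I_d$. By~\eqref{eq:gradient} we have $\nabla J(M)=KM$, and the first-order condition reads $KM=\sqrt\beta\,I_d-M$. Thus $M=\sqrt\beta\,(I_d+K)^{-1}$. In particular,
\begin{align}
M=R^{1/2},\qquad\|R\|\le\beta,\qquad\|M^{-1}\|\le2/\sqrt\beta. \label{eq:M}
\end{align}
Comparing the objective at $M$ and at $M+B$ shows that
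\begin{align}
J(M+B)-J(M)\ge\langle KM,B\rangle-\tfrac12\|B\|_F^2\qquad\text{for all }B\in\reals^{d\times d}. \label{eq:below}
\end{align}

\subsection{Comparison of two posteriors}

Fix $B\in\reals^{d\times d}$. Given $(\bX,\bZ,\overline W)$, draw $\bX'$ with density $p_M$, so that $\bO\coloneqq\frac1n\bX^\top\bX'$ is the overlap $\bO_{R,S}$. Let $\xi\coloneqq\log\big(p_{M+B}(\bX')/p_M(\bX')\big)$. Because $p_{M+B}$ integrates to one, $\E[e^\xi]=1$.

Introduce the residual
\[
\tilde\bW\coloneqq(\bX M+\bW)-\bX'M.
\]
The matrices $\bX'$ and $\bX$ have the same joint distribution with the observations, so $(\bX',\tilde\bW)$ has the same distribution as $(\bX,\bW)$. Expanding the square in $\cH_{M+B}(\bX')$ gives the key identity
\begin{align}
F(M+B)-F(M)-\xi&=\cH_{M+B}(\bX')-\cH_M(\bX')\notag\\
&=\langle\tilde\bW,(\bX-\bX')B\rangle+\tfrac12\|(\bX-\bX')B\|_F^2\notag\\
&=n\langle(\bG-\bO)M,B\rangle+\zeta+\tfrac12\|(\bX-\bX')B\|_F^2, \label{eq:identity}
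\end{align}
where $\zeta\coloneqq\langle\bW,\bX B\rangle-\langle\tilde\bW,\bX'B\rangle$. The last step substitutes $\tilde\bW=\bW+(\bX-\bX')M$ in the term $\langle\tilde\bW,\bX B\rangle$.

The quadratic term in~\eqref{eq:identity} is at most $2n\|B\|_F^2$. Define the centered quantities
\begin{align*}
\chi&\coloneqq n\big(J(M+B)-J(M)\big)-\big(F(M+B)-F(M)\big),\\
\bD&\coloneqq K-(\bG-\bO)=(\bO-Q_{R,S})-(\bG-\Sigma).
\end{align*}
Then~\eqref{eq:below} and~\eqref{eq:identity} combine to give, almost surely,
\begin{align}
\langle\bD M,B\rangle\le\tfrac52\|B\|_F^2+\tfrac1n(\chi+\zeta+\xi_+). \label{eq:pointwise}
\end{align}

\subsection{Bounding the remainder}

Put $\sigma=1+\|S\|$ and $\eta=\sqrt\sigma\,n^{-1/4}$, and suppose that $\|B\|_F=\eta$. The three random terms in~\eqref{eq:pointwise} are bounded as follows.
\begin{itemize}
\item Both $M$ and $M+B$ have spectral norm at most $2\sqrt\sigma$. By Lemma~\ref{lem:variance} in Appendix~\ref{app:variance}, $F(M)$ and $F(M+B)$ have standard deviation at most $12\sigma\sqrt n$. Hence $\|\chi\|_{L^2}\le24\sigma\sqrt n$.
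\item Each of the two terms in $\zeta$ has second moment $\E[\|\bX B\|_F^2]\le n\eta^2$. Hence $\|\zeta\|_{L^2}\le2\eta\sqrt n\le2\sigma\sqrt n$.
\item By~\eqref{eq:exp}, $\|\xi_+\|_{L^2}\le1\le\sigma\sqrt n$.
\end{itemize}
Since $\sigma/\sqrt n=\eta^2$, it follows that $\|\langle\bD M,B\rangle_+\|_{L^2}\le30\eta^2$.

Apply this to the $2d^2$ matrices $B$ that have one entry equal to $\pm\eta$ and all other entries zero. Summing the squares gives $\E[\|\bD M\|_F^2]\le1800\,d^2\eta^2$, and then~\eqref{eq:M} gives $\E[\|\bD\|_F^2]\le7200\,d^2\eta^2/\beta$. Finally, independence of the rows gives $\E[\|\bG-\Sigma\|_F^2]\le1/n\le\eta^2/\beta$. By the triangle inequality,
\[
\Delta(R,S)\le\big(\sqrt{7200}+1\big)^2\,\frac{d^2\eta^2}{\beta}\le\frac{10^4\,d^2\sigma}{\beta\sqrt n},
\]
which proves Theorem~\ref{thm:overlap}. \qed

\appendix

\section{Variance of the free energy}\label{app:variance}

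We use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{blm}. If $F$ and $F^{(1)},\dots,F^{(n)}$ are square-integrable functions of independent variables $U_1,\dots,U_n$, and $F^{(i)}$ does not depend on $U_i$, then $\var(F)\le\sum_i\E[(F-F^{(i)})^2]$. One application covers the signal, the side information and the noise together.

\begin{lemma}\label{lem:variance}
If $\|X_i\|\le1$ almost surely for every $i$, then for all $M\in\reals^{d\times d}$,
\[
\var(F(M))\le n\big(1+2\|M\|^2+4\|S\|\big)^2.
\]
\end{lemma}

\begin{proof}
Index the rows of $\bW$ by $i$ and the rows of $\bW'$ by pairs $(i,j)$. Then $F=F(M)$ is a function of the independent blocks $U_i=(X_i,Z_i,W_i,(W'_{ij})_{j\le n})$.

Fix $i$. The index $i$ appears in one row of the linear observation and in $2n-1$ rows of the tensor observation. Let $g(\bx)$ collect the entries of $\phi_M(\bX)-\phi_M(\bx)$ in these rows, and let $w$ collect the matching entries of $\overline W$. On the support of the prior,
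\[
\|g(\bx)\|^2\le4\kappa,\qquad\kappa\coloneqq\|M\|^2+2\|S\|.
\]
Write $\cH_M=\cH^{(i)}+\langle w,g\rangle+\frac12\|g\|^2$, and define $F^{(i)}$ like $F$ but with $\cH^{(i)}$ in place of $\cH_M$. Both $F$ and $F^{(i)}$ grow at most linearly in $\|\overline W\|$, so they are square-integrable. The function $\cH^{(i)}$ involves none of $x_i$, $X_i$ and $w$, and $P_{\bX\mid\bZ}=\bigotimes_jP_{X_j\mid Z_j}$. Hence $F^{(i)}$ does not depend on $U_i$. Moreover,
\[
F-F^{(i)}=-\log\int e^{-\langle w,g\rangle-\frac12\|g\|^2}\,\dd\mu,\qquad\dd\mu\coloneqq e^{F^{(i)}-\cH^{(i)}}\,\dd P_{\bX\mid\bZ},
\]
where $\mu$ is a probability measure and $w$ is independent of $(g,\mu)$.

Integrating over $w$ shows that $\E[e^{F^{(i)}-F}]=1$. By~\eqref{eq:exp}, the negative part of $F-F^{(i)}$ has second moment at most $1$. By Jensen's inequality, $F-F^{(i)}\le\langle w,\int g\,\dd\mu\rangle+2\kappa$, so the positive part has second moment at most $4\kappa+4\kappa^2$. Thus $\E[(F-F^{(i)})^2]\le(1+2\kappa)^2$, and summing over $i$ proves the lemma.
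\end{proof}

\section{Derivatives in the Gaussian channel}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By conditioning on $\bZ$, it suffices to treat the case without side information. Let
\[
L(u,\Gamma)\coloneqq\int e^{\langle u,v\rangle-\frac12v^\top\Gamma v}\,\dd P_V(v),\qquad m\coloneqq\nabla_u\log L,\qquad C\coloneqq\nabla_u^2\log L.
\]
The density of $Y$ with respect to the standard Gaussian measure is $L(H^\top y,\Gamma)$. At $u=H^\top y$, the vector $m$ and the matrix $C$ are the posterior mean and covariance. Consequently,
\[
I(V;Y)=\tfrac12\E[V^\top\Gamma V]-\E[(L\log L)(U,\Gamma)],\qquad U\sim\mathcal N(0,\Gamma),
\]
which depends only on $\Gamma$.

Consider a segment $\Gamma_t=\Gamma_0+tT$ in $\psd^k$ and let $U_t\sim\mathcal N(0,\Gamma_t)$. For a smooth function $h$ that grows at most exponentially in $u$, together with its derivatives, Gaussian integration by parts gives
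\[
\frac{\dd}{\dd t}\E[h(U_t,t)]=\E[(\cL h)(U_t,t)],\qquad\cL\coloneqq\partial_t+\tfrac12\langle T,\nabla_u^2\rangle.
\]
The operator $\cL$ annihilates both $L(u,\Gamma_t)$ and $\nabla_uL=Lm$. The chain rule then yields
\[
\cL(L\log L)=\tfrac12L\,m^\top Tm,\qquad\cL(L\,m^\top Tm)=L\tr(TCTC)=L\,\|C^{1/2}TC^{1/2}\|_F^2.
\]
By the first identity, the derivative of the mutual information along the segment is
\[
\tfrac12\big\langle T,\E[VV^\top]-\E[L\,mm^\top]\big\rangle=\tfrac12\big\langle T,\E[\cov(V\mid Y)]\big\rangle.
\]
The matrix on the right is continuous in $\Gamma\in\psd^k$, by dominated convergence with $U=\Gamma^{1/2}\Xi$ for a fixed standard Gaussian vector $\Xi$. By the second identity, the derivative is nonincreasing in $t$, which proves concavity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{reeves} G.~Reeves, ``Information-theoretic limits for the matrix tensor product,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020. arXiv:2005.11273.

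\bibitem{lesieur} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a, ``Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications,'' \emph{J. Stat. Mech.}, 2017.

\bibitem{dia} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and L.~Zdeborov\'a, ``Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{lelarge} M.~Lelarge and L.~Miolane, ``Fundamental limits of symmetric low-rank matrix estimation,'' \emph{Probab. Theory Related Fields}, vol.~173, 2019.

\bibitem{miolane} L.~Miolane, ``Fundamental limits of low-rank matrix estimation: The non-symmetric case,'' 2017. arXiv:1702.00473.

\bibitem{adaptive} J.~Barbier and N.~Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol.~174, 2019.

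\bibitem{mourrat1} J.-C.~Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol.~4, 2021.

\bibitem{mourrat2} J.-C.~Mourrat, ``Hamilton--Jacobi equations for finite-rank matrix inference,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.

\bibitem{chenxia} H.-B.~Chen and J.~Xia, ``Hamilton--Jacobi equations for inference of matrix tensor products,'' 2020. arXiv:2009.01678.

\bibitem{cmx} H.-B.~Chen, J.-C.~Mourrat, and J.~Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. H. Lebesgue}, vol.~5, 2022. arXiv:2104.05360.

\bibitem{ccm} F.~Camilli, P.~Contucci, and E.~Mingione, ``Interpolation is all you need: Mean-field spin-glasses beyond convexity,'' 2026. arXiv:2612.24240.

\bibitem{barbier} J.~Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' \emph{Inf. Inference}, vol.~10, 2021. arXiv:1904.02808.

\bibitem{chenissa} H.-B.~Chen and V.~Issa, ``Differentiability and overlap concentration in optimal Bayesian inference,'' 2025. arXiv:2501.08786.

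\bibitem{book} T.~Dominguez and J.-C.~Mourrat, \emph{Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton--Jacobi Approach}. EMS Press, 2024. arXiv:2311.08976.

\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{palomar} D.~P.~Palomar and S.~Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~141--154, 2006.

\bibitem{payaro} M.~Payar\'o and D.~P.~Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~3613--3628, 2009.

\bibitem{rpd} G.~Reeves, H.~D.~Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

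\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
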